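# A SHORT PROOF OF A CORRECTED CONVERGENCE THEOREM FOR A SYSTEM OF MIXED VARIATIONAL-LIKE INEQUALITIES

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of the theorem of Ceng and Yao on an iterative algorithm for a strongly monotone, Lipschitz continuous system of mixed variational-like inequalities in real Hilbert spaces. Under their hypotheses the origin solves the system, and testing each auxiliary inequality at the origin gives both uniqueness and geometric convergence. One inequality on the step size, $\rho\varepsilon_i<1$, has to be added to the published statement. The original proof also needs it, and a two-dimensional example shows that the statement is false without it.

*Mathematics subject classification:* 49J40, 47J20.

*Keywords and phrases:* mixed variational-like inequality, auxiliary problem, geometric convergence, counterexample.

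## 1. Introduction

In 1967, Lions and Stampacchia [8] solved coercive variational inequalities by iterating a simpler problem. The auxiliary principle, as presented by Glowinski, Lions and Trémolières [5], carries out this plan in the presence of a nondifferentiable term. Huang and Deng [6] and Zeng, Schaible and Yao [11] applied the principle to mixed variational-like inequalities, and Kazmi and Khan [7] applied it to a system of variational-like inequalities. In 2010, Ceng and Yao [2] treated a system of $N$ mixed variational-like inequalities (for short, SMVLI) in Hilbert spaces. Related systems in Banach spaces were later studied by Du [4] and by Mahdioui and Chadli [9].

The main result of Ceng and Yao [2, Theorem 4.1] asserts that their algorithm converges strongly to a solution. To construct the iterates, they apply a minimax-type lemma of Chang and Xiang [3] in the weak topology and then use a Minty-type argument. To prove convergence, they compare consecutive auxiliary problems, show that the iterates form a Cauchy sequence, and pass to the limit in the inequalities.

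In this paper, we shorten both parts by means of two observations. First, the hypotheses force each kernel to have the form $\eta_i(u,v)=A_i(u-v)$ with $A_i$ linear, so the iterates exist by the parallelogram law. Second, the growth hypothesis of [2] makes the origin a solution. The single test vector $0$ then shows that each step multiplies the norm by at most a fixed factor $\theta<1$. This gives convergence with no comparison of consecutive problems and no passage to the limit in the system. It also gives uniqueness, which is announced but not argued in [2]. The proof invokes no minimax or fixed point theorem, no weak topology and no result of [2].

The theorem cannot be proved exactly as printed, because it is false in that form (Example 4.1). Its step-size condition comes from squaring an inequality, and the sign condition $\rho\varepsilon_i<1$ is missing. We restore that condition and add nothing else. Our Theorem 4.1 covers every case in which the original argument is valid, with the same factor $\theta$ (Remark 4.1).

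The individual tools are classical. The minimization in Section 3 is Moreau's proximal construction [10] in an equivalent norm. The expansion (4.6) is of the kind used in [8], and the splitting of $F_i$ and the sum norm are taken from [2]. Measuring the distance from an iterate to a known solution is also standard; see [1] for a recent instance. Our contribution is the reduction described above, together with the correction.

## 2. Formulation and preliminaries

Let $I=\{1,\dots,N\}$ and let $H_i$, $i\in I$, be real Hilbert spaces. We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ in each of them, and equip $H=\prod_{i\in I}H_i$ with the norm $\|x\|_*=\sum_{i\in I}\|x_i\|$. The data are mappings $F_i:H\to H_i$ and $\eta_i:H_i\times H_i\to H_i$, and functions $b_i:H_i\times H_i\to\mathbb R$. We always assume that, for some $\gamma_i>0$ and all $u,v,w\in H_i$:

(a) $b_i(\cdot,v)$ is linear;

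(b) $b_i(u,v)\le\gamma_i\|u\|\|v\|$;

(c) $b_i(u,v)-b_i(u,w)\le b_i(u,v-w)$;

(d) $b_i(u,\cdot)$ is convex.

The SMVLI asks for $x\in H$ such that
$$\langle F_i(x),\eta_i(y_i,x_i)\rangle+b_i(x_i,y_i)-b_i(x_i,x_i)\ge0,\qquad\forall y_i\in H_i,\ i\in I.\tag{2.1}$$

**DEFINITION 2.1.** All constants below are positive.

(i) $\eta_i$ is *$\sigma_i$-strongly monotone* and *$\delta_i$-Lipschitz continuous* if, for all $u,v\in H_i$,
$$\langle\eta_i(u,v),u-v\rangle\ge\sigma_i\|u-v\|^2,\qquad\|\eta_i(u,v)\|\le\delta_i\|u-v\|.$$

(ii) $F_i$ is *$\alpha_i$-$\eta_i$-strongly monotone in the $i$th argument* if
$$\langle F_i(x)-F_i(x'),\eta_i(x_i,x_i')\rangle\ge\alpha_i\|x_i-x_i'\|^2$$
whenever $x,x'\in H$ differ only in the $i$th coordinate.

(iii) $F_i$ is *$(\beta_{i1},\dots,\beta_{iN})$-Lipschitz continuous* if, for all $x,x'\in H$,
$$\|F_i(x)-F_i(x')\|\le\sum_{j\in I}\beta_{ij}\|x_j-x_j'\|.$$

The varying coordinate in (ii) is misprinted in [2, Definition 2.1]. We use the form applied in [2, (4.8)].

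**ASSUMPTION 2.1** ([2]). For every $i\in I$:

(i) $\|F_i(x)\|\le\tau_i\|x\|_*$ on $H$, for some $\tau_i>0$;

(ii) $\eta_i(u,w)=\eta_i(u,v)+\eta_i(v,w)$ for all $u,v,w\in H_i$;

(iii) $\eta_i(u,\cdot)$ is affine for every $u$;

(iv) $\eta_i(u,\cdot)$ is weak-to-weak continuous for every $u$.

We use (i) only through its consequence $F_i(0)=0$, and we do not use (iv).

**LEMMA 2.1.** *Let $\eta_i$ satisfy Definition 2.1(i) and Assumption 2.1(ii), (iii). Then $A_iu:=\eta_i(u,0)$ is linear, and for all $u,v,w\in H_i$,*
$$\eta_i(u,v)=A_i(u-v),\qquad\sigma_i\|u\|\le\|A_iu\|\le\delta_i\|u\|,\tag{2.2}$$
$$b_i(u,0)=0,\qquad|b_i(u,v)-b_i(u,w)|\le\gamma_i\|u\|\|v-w\|.\tag{2.3}$$

*Proof.* Assumption 2.1(ii) gives in turn $\eta_i(u,u)=0$, $\eta_i(0,v)=-A_iv$ and $\eta_i(u,v)=A_iu-A_iv$. The mapping $A_i=-\eta_i(0,\cdot)$ is affine and vanishes at $0$, so it is linear. The bounds in (2.2) follow from Definition 2.1(i) with $v=0$ and the Cauchy–Schwarz inequality.

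By (a) and (b), $\pm b_i(u,0)=b_i(\pm u,0)\le0$. The last inequality follows from (c) and (b), applied also with $v$ and $w$ exchanged. $\square$

## 3. Auxiliary problems and the iterative algorithm

Fix $\rho>0$. The *system of auxiliary problems* (for short, SAP) at $x\in H$ asks for $z\in H$ such that
$$\langle\eta_i(z_i,x_i)+\rho F_i(x),\eta_i(y_i,z_i)\rangle+\rho\,[b_i(x_i,y_i)-b_i(x_i,z_i)]\ge0,\qquad\forall y_i\in H_i,\ i\in I.\tag{3.1}$$
This is the system that is solved and iterated in [2]; see [2, (3.3)]. Since $\eta_i(x_i,x_i)=0$ under Assumption 2.1(ii), a point $x$ solves (2.1) exactly when $z=x$ solves (3.1).

**THEOREM 3.1.** *Let every $\eta_i$ satisfy the hypotheses of Lemma 2.1. Then the SAP has exactly one solution at each $x\in H$.*

*Proof.* Fix $i$, and put $A=A_i$, $w=Ax_i-\rho F_i(x)$ and $f=\rho\,b_i(x_i,\cdot)$. By (2.2), we must find $z\in H_i$ with
$$\langle Az-w,A(y-z)\rangle+f(y)-f(z)\ge0,\qquad\forall y\in H_i.\tag{3.2}$$
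The function $f$ is convex and Lipschitz continuous. By (2.2), the function $J(y)=\frac12\|Ay-w\|^2+f(y)$ is therefore continuous and has a finite infimum $m$. The parallelogram law and the convexity of $f$ give
$$\tfrac14\sigma_i^2\|u-v\|^2\le J(u)+J(v)-2J\big(\tfrac{u+v}2\big)\le J(u)+J(v)-2m.$$
Hence a minimizing sequence is Cauchy, and its limit $z$ minimizes $J$. For $y\in H_i$ and $0<s\le1$,
$$0\le\frac{J(z+s(y-z))-J(z)}s\le\langle Az-w,A(y-z)\rangle+\frac s2\|A(y-z)\|^2+f(y)-f(z).$$
Letting $s\to0$ yields (3.2). If $z$ and $z'$ both satisfy (3.2), testing each at the other and adding gives $\|A(z-z')\|^2\le0$, so $z=z'$. $\square$

The algorithm of [2] is thus well defined.

**ALGORITHM 3.1.** Choose $x^0\in H$. For $n\ge0$, let $x^{n+1}$ be the solution of the SAP at $x^n$.

## 4. Unique solvability and convergence analysis

As in [2], put
$$t_i=\frac{\sigma_i^2}{\delta_i},\qquad\varepsilon_i=\frac{\gamma_i}{\sigma_i^2}+\sum_{j\ne i}\frac{\beta_{ji}}{t_j}.$$
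The rate of convergence is expressed through
$$\kappa_i=\sqrt{\max\{0,\ \delta_i^2-2\rho\alpha_i+\rho^2\beta_{ii}^2\}},\qquad\theta_i=\frac{\kappa_i}{t_i}+\rho\varepsilon_i,\qquad\theta=\max_{i\in I}\theta_i.$$
Apart from (4.2), the hypotheses below are those of [2, Theorem 4.1].

**THEOREM 4.1.** *Let every $\eta_i$ and $F_i$ have the properties in Definition 2.1, let every $b_i$ satisfy (a)–(d), and let Assumption 2.1 hold. Suppose that $\rho>0$ and that, for every $i\in I$,*
$$\begin{gathered}\left|\rho-\frac{\alpha_i-t_i^2\varepsilon_i}{\beta_{ii}^2-t_i^2\varepsilon_i^2}\right|<\frac{\sqrt{(\alpha_i-t_i^2\varepsilon_i)^2-(\delta_i^2-t_i^2)(\beta_{ii}^2-t_i^2\varepsilon_i^2)}}{\beta_{ii}^2-t_i^2\varepsilon_i^2},\\[4pt]\alpha_i>t_i^2\varepsilon_i+\sqrt{(\delta_i^2-t_i^2)(\beta_{ii}^2-t_i^2\varepsilon_i^2)},\qquad\beta_{ii}>t_i\varepsilon_i,\end{gathered}\tag{4.1}$$
*and*
$$\rho\varepsilon_i<1.\tag{4.2}$$
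*Then $\theta<1$, the point $x^*=0$ is the unique solution of (2.1), and every sequence produced by Algorithm 3.1 converges strongly to it, with*
$$\|x^n-x^*\|_*\le\theta^n\|x^0-x^*\|_*.\tag{4.3}$$

*Proof.* Squaring the first inequality in (4.1) and rearranging gives
$$\delta_i^2-2\rho\alpha_i+\rho^2\beta_{ii}^2<t_i^2(1-\rho\varepsilon_i)^2.\tag{4.4}$$
By (4.2), it follows that $\kappa_i<t_i(1-\rho\varepsilon_i)$. Hence $\theta<1$.

Let $z$ solve the SAP at $x$. Take $y_i=0$ in (3.1). By Lemma 2.1,
$$\|A_iz_i\|^2\le\langle A_ix_i-\rho F_i(x),A_iz_i\rangle+\rho\gamma_i\|x_i\|\|z_i\|.\tag{4.5}$$
Put $p_i=F_i(0,\dots,0,x_i,0,\dots,0)$, with $x_i$ in the $i$th place. Since $F_i(0)=0$, Definition 2.1 gives $\langle p_i,A_ix_i\rangle\ge\alpha_i\|x_i\|^2$ and $\|p_i\|\le\beta_{ii}\|x_i\|$. Therefore
$$\|A_ix_i-\rho p_i\|^2=\|A_ix_i\|^2-2\rho\langle p_i,A_ix_i\rangle+\rho^2\|p_i\|^2\le\kappa_i^2\|x_i\|^2.\tag{4.6}$$
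Also $\|F_i(x)-p_i\|\le\sum_{j\ne i}\beta_{ij}\|x_j\|$. Inserting these two bounds and (2.2) into (4.5), we obtain
$$\sigma_i^2\|z_i\|\le\delta_i\Big(\kappa_i\|x_i\|+\rho\sum_{j\ne i}\beta_{ij}\|x_j\|\Big)+\rho\gamma_i\|x_i\|.$$
Here we have cancelled $\|z_i\|$; if $z_i=0$, the inequality is trivial. Divide by $\sigma_i^2$ and sum over $i$. The total coefficient of $\|x_i\|$ is $\kappa_i/t_i+\rho\varepsilon_i=\theta_i$, so
$$\|z\|_*\le\theta\|x\|_*.\tag{4.7}$$

The origin solves (2.1), because $F_i(0)=0$ and $b_i(0,\cdot)=0$. If $x$ is any solution, then (4.7) holds with $z=x$, which forces $x=0$. Finally, iterating (4.7) gives (4.3). $\square$

The proof is now complete. The rest of this section explains the role of two of the hypotheses.

**REMARK 4.1.** (i) Condition (4.2) excludes no case established in [2]. The proof there rests on the assertion, made after [2, (4.14)], that (4.1) implies $\theta_i<1$, where $\theta_i$ is the same number as ours [2, (4.12)]. Since $\theta_i\ge\rho\varepsilon_i$, that assertion fails whenever (4.2) fails.

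(ii) If $H_i\ne\{0\}$ and (4.1) holds, then (4.2) is equivalent to $\alpha_i\varepsilon_i<\beta_{ii}^2$. Indeed, Definition 2.1 and the Cauchy–Schwarz inequality give $\alpha_i\le\beta_{ii}\delta_i$. The left side of (4.4) is then nonnegative for all $\rho>0$, so the interval of step sizes in (4.1) omits $1/\varepsilon_i$. It lies to the left of $1/\varepsilon_i$ exactly when its midpoint does, that is, when $\alpha_i\varepsilon_i<\beta_{ii}^2$.

If moreover $\sigma_i=\delta_i$, then $t_i=\delta_i$ and $\alpha_i\varepsilon_i\le\beta_{ii}t_i\varepsilon_i<\beta_{ii}^2$, so (4.2) is automatic. This includes the classical kernel $\eta_i(u,v)=u-v$ with $\sigma_i=\delta_i=1$.

In general, (4.2) cannot be omitted.

**EXAMPLE 4.1.** Take $N=1$ and $H=\mathbb R^2$, and drop the indices. Let $A$ be the rotation through $\pi/3$, let $D=\operatorname{diag}(\frac45,1)$, and set
$$\eta(u,v)=A(u-v),\qquad F(u)=ADu,\qquad b(u,v)=\tfrac45\langle u,v\rangle.$$
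Properties (a)–(d), Definition 2.1 and Assumption 2.1 hold with
$$\sigma=\tfrac12,\qquad\delta=\beta=\tau=1,\qquad\alpha=\gamma=\tfrac45.$$
Thus $t=\frac14$ and $\varepsilon=\frac{16}5$, and
$$\alpha-t^2\varepsilon=\tfrac35,\qquad\beta^2-t^2\varepsilon^2=\tfrac9{25},\qquad\delta^2-t^2=\tfrac{15}{16}.$$
The second line of (4.1) holds, and the first reads $|\rho-\frac53|<\frac5{12}$. So all hypotheses of [2, Theorem 4.1] are satisfied for $\frac54<\rho<\frac{25}{12}$.

As $A$ is orthogonal, (3.1) becomes $\langle z-x+\rho Dx+\frac45\rho x,\ y-z\rangle\ge0$ for all $y$. Hence
$$x^{n+1}=\operatorname{diag}\big(1-\tfrac85\rho,\ 1-\tfrac95\rho\big)\,x^n.$$
Both entries are less than $-1$. Therefore $\|x^n\|\to\infty$ for every $\rho$ in this interval and every $x^0\ne0$.

Uniqueness can fail as well. Replacing $b$ by $-b$ changes none of the constants, and then every point $(s,0)$ solves (2.1). For $N\ge2$, fix $\rho$ in the same interval and take $N$ uncoupled copies of either example. The strict inequalities (4.1) persist when the constants $\beta_{ij}>0$, $j\ne i$, are chosen small enough.

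**REMARK 4.2.** If Assumption 2.1(i) is removed from Theorem 4.1, the solution $x^*$ need not be $0$, but it still exists, is unique and satisfies (4.3). To see this, let $z,z'$ solve the SAP at $x,x'$, and put
$$u=x-x',\qquad v=z-z',\qquad G_i=F_i(x'+\cdot\,)-F_i(x').$$
As in [2, (4.4)–(4.6)], test each system at the solution of the other and add. By (a) and Lemma 2.1,
$$\|A_iv_i\|^2\le\langle A_iu_i-\rho G_i(u),A_iv_i\rangle+\rho\gamma_i\|u_i\|\|v_i\|.$$
This is (4.5) with $(u,v,G_i)$ in place of $(x,z,F_i)$. The mapping $G_i$ vanishes at $0$ and satisfies Definition 2.1 with the same constants as $F_i$, so the derivation of (4.7) gives $\|z-z'\|_*\le\theta\|x-x'\|_*$. The fixed points of $x\mapsto z$ are the solutions of (2.1), and the claim follows from Banach's contraction principle in $(H,\|\cdot\|_*)$.
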